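# On the estimation of path analysis models with hidden threshold selection

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine how accurately the coefficients between observed variables in a Gaussian path analysis model can be estimated when units are observed only if hidden variables exceed thresholds. The graph is known and the thresholds are not. The overall strength of the links between hidden and observed variables is small, unknown and possibly zero, while their relative sizes and the other parameters vary near a generic configuration. Suppose that no hidden node has an observed child, or that the hidden nodes can be matched to distinct observed neighbours. Then the minimax rate is exactly $n^{-1/K}$, for an integer $K$ that depends only on the graph and the arrow. In the first case $K$ can grow quadratically in the number of hidden variables, and we compute it for two families of graphs. In the second case $K$ is 2, 3 or 4, and with one hidden variable a separation criterion decides whether it is 4. On compact parameter sets, without genericity, the worst-case rate is $n^{-1/4}$ for one hidden variable. It is $n^{-1/(m+2)}$ for $m$ hidden sources with a known common threshold outside a discrete exceptional set.

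*Some key words*: Directed acyclic graph; Latent variable; Minimax rate; Polynomial interpolation; Selection bias; Unified skew-normal distribution; Unobserved confounder.

## 1. INTRODUCTION

When a hidden variable in a path analysis model is marginalised over, or conditioned on a point, identification rests on missing arrows. Graphical criteria have been given by Stanghellini (1997), Vicard (2000), Stanghellini & Wermuth (2005), Leung et al. (2016) and Barber et al. (2022). Stanghellini & Wermuth (2005, § 6) observed that no missing arrow is needed if the hidden variable is instead conditioned to exceed a threshold, because the observed distribution is then extended skew-normal (Capitanio et al., 2003). This suggests that both selection bias and confounding can be removed without structural assumptions. It leaves open how much data the correction needs, whether the graph still matters, and what happens with several hidden variables.

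Slow rates are known in special cases. The information matrix of the skew-normal family is singular at normality, where the skewness parameter is estimated at rate $n^{-1/6}$ (Rotnitzky et al., 2000; Hallin & Ley, 2014). The Gaussian sample selection model has a similar singularity (Lee & Chesher, 1986), and Song (2026) shows that its minimax squared risk for slopes is of order $n^{-2/3}$ under weak selection. The principle that the rate is governed by the number of moments needed for identification is familiar from finite mixtures (Heinrich & Kahn, 2018; Ho & Nguyen, 2019; Wu & Yang, 2020) and from orbit recovery (Bandeira et al., 2023). We know of no earlier work that relates the rate to the graph, or that finds it for several hidden thresholds.

In this paper we attach to each arrow between observed nodes an integer $K$, called its order. For two classes of graphs we prove in § 4 that the minimax rate near a generic configuration is $n^{-1/K}$. The first class contains all pure selection models, and the second contains all models with one hidden node that is not isolated. In § 5 the odd-cycle condition of Stanghellini & Wermuth reappears, for a hidden source or sink, as a sufficient condition for the rate $n^{-1/2}$. In § 6 we find the order for graphs with many hidden nodes. For instance, if $m$ hidden variables joined by $e$ arrows all select on the response of a regression, the slope can be estimated at rate $n^{-1/(2m+e+2)}$ and no faster. Rates that need no genericity are given in § 7.

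## 2. PRELIMINARY RESULTS

### 2·1. *Path analysis models with hidden thresholds*

Consider a directed acyclic graph on $V=O\cup L$, where $O$ contains the observed nodes and $L$ the $m$ hidden nodes. We assume that at least one arrow joins $O$ and $L$, and we fix an ordering of $V$ in which parents precede children. The model is

$$Y_i-\mu_i=\sum_{j\in\mathrm{par}(i)}\alpha_{ij}(Y_j-\mu_j)+\varepsilon_i\quad(i\in V),$$

with independent centred Gaussian residuals of positive variance. Hidden variables have mean zero and residual variance one. We write $\xi=\mu_O$ and $\Sigma=\mathrm{cov}(Y)$. The data are $n$ independent draws from the distribution of $Y_O$ given $Y_L\geqslant-\tau$, the inequality being componentwise.

This distribution is unified skew-normal (Arellano-Valle & Azzalini, 2006). Its hidden parameters are not identified in general (Wang et al., 2023), and we do not assume that they are. Let $\Phi_m(\cdot\,;R)$ be the distribution function of $N(0,R)$. Up to additive constants, the cumulant generating function is

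$$\xi^{\mathrm T}s+\tfrac12s^{\mathrm T}\Sigma_{OO}s+\log\Phi_m(\tau+\Sigma_{LO}s;\Sigma_{LL})\tag{1}$$

and the log density is

$$\log f(z)=-\tfrac12(z-\xi)^{\mathrm T}\Sigma_{OO}^{-1}(z-\xi)+G(z),\qquad G(z)=\log\Phi_m(a+Bz;R).\tag{2}$$

Here $B=\Sigma_{LO}\Sigma_{OO}^{-1}$, $R=\Sigma_{LL.O}$ and $a=\tau-B\xi$. We denote by $\kappa_k$ the array of cumulants of order $k$. The arrays of $k$th derivatives of $\log f$ and $G$ at $z=0$ are $\ell_k$ and $G_k$. All three are real analytic in the parameters.

We group the parameters as $\theta=(\xi,\eta,\lambda,\chi)$. The vector $\eta$ contains the coefficients between observed nodes and the observed residual variances, and $\lambda$ contains the coefficients on arrows joining $O$ and $L$. The vector $\chi$ contains the coefficients between hidden nodes together with $a$, which replaces $\tau$ as a coordinate.

Let $\zeta_k$ be the $k$th derivative of $\log\Phi$. Then $-1<\zeta_2<0$ and $\zeta_3>0$ on the whole line (Sampford, 1953).

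### 2·2. *Minimax risk and cumulants*

Throughout, $\alpha=\alpha_{ij}$ is the coefficient of an arrow between two observed nodes. Its minimax risk over a parameter set $\Theta$ is

$$\mathcal R_n(\Theta)=\inf_{\hat\alpha}\sup_{\theta\in\Theta}E_\theta|\hat\alpha-\alpha|.$$

The symbols $\lesssim$ and $\asymp$ hide constants that may depend on the graph and on $\Theta$. A prime marks a quantity evaluated at a second parameter value $\theta'$.

LEMMA 1. *Let $\theta(r)$ and $\theta'(r)$ be smooth curves defined near $r=0$, and let $K\geqslant1$ be an integer. The following are equivalent*:

(i) *$\kappa_k-\kappa_k'=O(r^K)$ for each $k\geqslant1$*;

(ii) *$\ell_k-\ell_k'=O(r^K)$ for each $k\geqslant1$*;

(iii) *the derivatives of $f-f'$ in $r$ of orders $0,\ldots,K-1$ vanish at $r=0$ for all $z$.*

*They imply that the Hellinger distance between $f$ and $f'$ is $O(r^K)$.*

*Proof.* Locally uniformly in $\theta$, the density has Gaussian decay and each $\theta$-derivative of $\log f$ grows polynomially in $z$. For the second claim, write $\Phi_m(a;R)$ as the integral of the $N(a,R)$ density over $y\geqslant0$. Any derivative of $\Phi_m$, divided by $\Phi_m$, is the mean of a polynomial in $(y,a)$ under the normalised integrand. Since $\Phi_m\geqslant\exp\{-C(1+|a|^2)\}$ and the integrand has Gaussian tails, this mean grows polynomially in $a$.

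We may therefore differentiate under integrals and apply Taylor's theorem to $f^{1/2}$ in $L^2$. So (iii) implies (i), (ii) and the Hellinger bound.

Under (i), each derivative in (iii) has Gaussian decay and all its moments are zero, so it vanishes. Under (ii), the corresponding derivatives of $\log f-\log f'$ are analytic in $z$ with constant Taylor series, so they are constants. These constants vanish successively because both densities integrate to one. □

The next lemma is a version of the modulus of continuity method of Donoho & Liu (1991). For an integer $k_0$, put $D=\max_{k\leqslant k_0}|\kappa_k-\kappa_k'|$.

LEMMA 2. *Let $\Theta$ be compact and $K\geqslant2$.*

(i) *If $|\alpha-\alpha'|\lesssim D^{2/K}$ on $\Theta\times\Theta$ for some $k_0$, then $\mathcal R_n(\Theta)\lesssim n^{-1/K}$.*

(ii) *If two curves satisfy the conditions of Lemma 1, lie in $\Theta$ for small $r\geqslant0$ and have $|\alpha-\alpha'|\gtrsim r^2$, then $\mathcal R_n(\Theta)\gtrsim n^{-1/K}$.*

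(iii) *For every $\theta_0$ and $k$ there is a $k_0$ such that $|\ell_k-\ell_k'|\lesssim D$ for all $\theta$ and $\theta'$ near $\theta_0$.*

*Proof.* For (i), choose $\hat\theta\in\Theta$ whose first $k_0$ cumulants are closest to the sample cumulants. Then $E\,D(\hat\theta,\theta)\lesssim n^{-1/2}$, and Jensen's inequality gives the result.

For (ii), take $r$ to be a small multiple of $n^{-1/(2K)}$ and apply Le Cam's two-point bound (Tsybakov, 2009, Ch. 2).

For (iii), the ring of analytic germs at $(\theta_0,\theta_0)$ is Noetherian. Hence, for some $k_0$, all cumulant differences lie in the ideal generated by those of order at most $k_0$. Suppose that the bound fails. Then $(\theta_0,\theta_0,0)$ is in the closure of the semianalytic set

$$\Big\{(\theta,\theta',\delta):\sum_{h\leqslant k_0}|\kappa_h-\kappa_h'|^2<\delta^2|\ell_k-\ell_k'|^2\Big\}.$$

By the curve selection lemma (Łojasiewicz, 1965), an analytic curve starts at that point and lies in the set for $r>0$. Along it every cumulant difference vanishes to strictly higher order than $\ell_k-\ell_k'$. This contradicts Lemma 1. □

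## 3. THE ORDER OF A PATH COEFFICIENT

Near $\lambda=0$ the matrix $(-\ell_2)^{-1}$ is positive definite, and we treat it as a covariance matrix. Let $\tilde\eta$ contain the coefficients and residual variances obtained by regressing each observed variable on its observed parents. A *missing pair* is a pair $(i,j)$ of observed nodes such that $j$ precedes $i$ but is not a parent of $i$. Let $c$ contain, for each missing pair, the partial covariance of $i$ and $j$ given the observed parents of $i$.

The matrix can be rebuilt row by row from $(\tilde\eta,c)$, so these are analytic coordinates for $\ell_2$. At $\lambda=0$ we have $\tilde\eta=\eta$, $c=0$ and $\ell_1=\Sigma_{OO}^{-1}\xi$. Thus $(\ell_1,\tilde\eta,\lambda,\chi)$ are local coordinates for $\theta$ near $\lambda=0$.

Write $\lambda=ru$, where $r$ is the strength of the links, and put $x=(u,\chi)$. The dimension $N$ of $x$ is $m$ plus the number of arrows with a hidden endpoint. Reversing the sign of $\lambda$ reverses that of $B$ and preserves $\Sigma_{OO}$ and $R$. Consequently

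$$c=r^2s_2,\qquad \ell_k=r^ks_k\quad(k\geqslant3),\qquad \tilde\alpha-\alpha=r^2b,\tag{3}$$

where $s_k$ and $b$ are analytic functions of $(\tilde\eta,x,r)$ that are even in $r$. At $r=0$, $b$ is the leading coefficient of the bias of least squares.

Let $J_k$ be the Jacobian of $(s_2,\ldots,s_k)$ with respect to $x$, and let $J_k^+$ be $J_k$ with the gradient of $b$ appended. Unless stated otherwise these are evaluated at $r=0$, where they are analytic in $(\eta,x)$. They attain their maximal, or generic, ranks outside a null set.

DEFINITION. *The order $K$ of $\alpha$ is the smallest $k\geqslant2$ for which $J_k$ and $J_k^+$ have the same generic rank.*

We call $(\eta_0,x_0)$ *regular* if $J_k$ and $J_k^+$ have their generic ranks there for $k\leqslant N+2$, and if each of $s_2$ and $s_3$ is either nonzero there or identically zero at $r=0$. Almost every point is regular. The function $s_3$ is not identically zero, as is seen by taking one nonzero link and all other coefficients zero. For such a point and any $\xi_0$, define

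$$\Theta_\rho=\{(\xi,\eta,ru,\chi):\ |\xi-\xi_0|,\ |\eta-\eta_0|,\ |x-x_0|\leqslant\rho,\ \ 0\leqslant r\leqslant\rho\}.$$

To compute ranks we let the probability of rejection tend to zero. This leads to interpolation at double points, as studied by Alexander & Hirschowitz (1995), with one further point for each free correlation. Let $\mathcal P_k$ be the span of the monomials of degrees $3,\ldots,k$.

LEMMA 3. *Let $R$ be a nonsingular correlation matrix with off-diagonal entries smaller than $1/3$ in modulus, and let $E$ be a set of pairs of hidden nodes. Let $w_1,\ldots,w_m\in\mathbb R^d$, and let $\mathcal W$ be a finite-dimensional space of polynomials in $d$ variables. Consider the Jacobian of the numbers $p(\partial)G(0)$, for $p$ in a basis of $\mathcal W$, with respect to $a$, the $m\times d$ matrix $B$ and the entries of $R$ in $E$. Evaluate it at $a=(t,\ldots,t)$, with $B$ having rows $-w_l^{\mathrm T}/t$. For large $t$ its rank is at least the rank on $\mathcal W$ of the functionals*

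$$p(w_l),\quad\nabla p(w_l)\quad(l\in L),\qquad p\Big(\frac{w_l+w_h}{1+R_{lh}}\Big)\quad(\{l,h\}\in E).\tag{4}$$

*Proof.* The derivative of $\Phi_m$ in its $l$th argument is a normal density times a conditional orthant probability. Its derivative in $R_{lh}$ is a bivariate normal density times a conditional orthant probability (Plackett, 1954). At $z=0$ the centred limits of integration in these probabilities are

$$t(1-R_{jl}),\qquad t\{1-(R_{jl}+R_{jh})/(1+R_{lh})\},$$

and they tend to infinity. So the conditional probabilities and $\Phi_m$ tend to one, and their $z$-derivatives are $O(1/t)$.

Divide each parameter derivative of $G$ by the value at $z=0$ of its density factor. The results converge, with all $z$-derivatives at zero, to

$$\exp(w_l^{\mathrm T}z),\qquad z\exp(w_l^{\mathrm T}z),\qquad \exp\{(w_l+w_h)^{\mathrm T}z/(1+R_{lh})\}.$$

Applying $p(\partial)$ at zero gives (4), and rank is lower semicontinuous. □

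## 4. RATES WHEN THE STRENGTH OF THE LINKS IS UNKNOWN

THEOREM 1. *Suppose that one of the following conditions holds*:

(i) *no hidden node has an observed child*;

(ii) *each hidden node can be assigned an observed parent or child, with no observed node used twice.*

*Then the order satisfies $K\leqslant N+2$ under* (i) *and $K\leqslant4$ under* (ii). *For every regular point and all sufficiently small $\rho>0$,*

$$\mathcal R_n(\Theta_\rho)\asymp n^{-1/K}.$$

*Proof. Step* 1: *ranks under* (i). Here $\Omega(\eta)=\Sigma_{OO}^{-1}$ depends only on $\eta$. The function $G$ does not depend on $\eta$, the matrix $R$ depends only on $\chi$, and $B$ is linear in $\lambda$. Writing $G_k(x)$ for the value at $\lambda=u$, we have exactly

$$-\ell_2=\Omega(\eta)-r^2G_2(x),\qquad s_k=G_k(x)\quad(k\geqslant3).$$

Let a dot denote differentiation in a direction $\dot x$, with $\tilde\eta$ and $r$ fixed. For every small $r$, including zero, $\dot x$ is in the kernel of $J_k$ if and only if

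$$\dot G_3=0,\ \ldots,\ \dot G_k=0,\qquad \dot G_2=(\partial\Omega/\partial\eta)\,y\ \text{ for some }y.$$

In that case $\dot\eta=r^2y$, and $-\dot b$ is the component of $y$ corresponding to $\alpha$. These conditions involve only $(\eta,x)$. Hence, for $k\leqslant N+2$, the ranks of $J_k$ and $J_k^+$ are constant for $(\tilde\eta,x,r)$ in a full neighbourhood of $(\eta_0,x_0,0)$.

To bound $K$ we use a stabilisation argument familiar from nonlinear observability (Hermann & Krener, 1977). The generic rank of the map $(G_3,\ldots,G_k)$ lies between 1 and $N$, so it is the same for $k$ and $k+1$ for some $k\leqslant N+2$. Take a small open set on which these two ranks are attained and all coefficients of arrows into hidden nodes are positive. On this set $G_{k+1}$ is a smooth function of $G_3,\ldots,G_k$.

For fixed $z$, differentiation along the vector field $\dot a=Bz$ turns each $G_h$ into the contraction of $G_{h+1}$ with $z$. By induction, every $G_h$ with $h>k$ is therefore a smooth function of $G_3,\ldots,G_k$. So, if $\dot x$ is in the kernel of $J_k$, the analytic function $\dot G(z)$ is a polynomial of degree at most two.

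Now let $z$ tend to infinity along a ray in the open positive orthant. Each row of $B$ is nonnegative. A zero row belongs to a node with no observed ancestor, and then the same row of $\dot B$ is zero. For every other row the argument of $\Phi_m$ tends to infinity, and the corresponding partial derivative of $\Phi_m$ has Gaussian decay. Moreover $\Phi_m$ stays bounded away from zero, and its derivatives in its arguments and in $R$ are bounded. Thus $\dot G$ is bounded on every such ray. This forces $\dot G_2=0$ and hence $\dot b=0$. As this holds on an open set, $K\leqslant N+2$.

*Step* 2: *ranks under* (ii). Apply Lemma 3 with $R=I$, with $E$ containing all pairs and with $w_l$ the $l$th coordinate vector. The polynomials $z_l^3$, $z_l^4$ and $z_l^2z_j$ for $j\neq l$ produce any value and gradient at $w_l$, and they vanish with their gradients at every other $w_h$. The polynomial $z_l^2z_h^2$ is annihilated by all functionals in (4) except evaluation at $w_l+w_h$. So the functionals are independent on $\mathcal P_4$.

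Therefore $(G_3,G_4)$ is an immersion in $(a,B,R)$, with $R$ ranging over correlation matrices, at a point with $R=I$. By a linear change of $z$, this remains true for every $B$ of full row rank.

Set all coefficients within $O$ and within $L$ to zero, and all residual variances to one. Let $u$ be one on the arrows of the assignment and zero elsewhere. At this point the limit of $B/r$ is $u$ arranged as a matrix, which has full row rank. To first order in $x$, the matrix $R$ at $r=0$ has unit diagonal, and its off-diagonal entries are the coefficients between hidden nodes. Hence $x\mapsto(a,\lim B/r,R)$ is an immersion there, and $J_4$ is injective. It is then generically injective, and $K\leqslant4$.

*Step* 3: *upper bound*. Take $\theta,\theta'\in\Theta_\rho$ with $r\geqslant r'$. We may assume $D\leqslant1$ and $\rho\leqslant1$. By Lemma 2(iii), for suitable $k_0$, we have $|\ell_k-\ell_k'|\lesssim D$ for $k\leqslant N+2$. Replacing $\tilde\eta'$ by $\tilde\eta$ changes $\alpha'$, $c'$ and these $\ell_k'$ by $O(D)$, so we may assume $\tilde\eta'=\tilde\eta$. By (3),

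$$|\alpha-\alpha'|\lesssim D+r^2.\tag{5}$$

Fix a small $\delta>0$ and take $\rho$ small in relation to it.

Suppose first that $r'<(1-\delta)r$. Whenever $s_k$ is nonzero at the regular point, we have $|r^ks_k-r'^ks_k'|\gtrsim r^k$. In particular $r^3\lesssim D$, and (5) gives $|\alpha-\alpha'|\lesssim D^{2/K}$ if $K\geqslant3$. If $K=2$ and $s_2\neq0$, then $r^2\lesssim D$ and the same conclusion holds. If $K=2$ and $s_2$ vanishes identically at $r=0$, then $b$ at $r=0$ is constant in $x$. Being quadratic in $u$ it is zero, and so $|\alpha-\alpha'|\lesssim D+r^4\lesssim D$.

Suppose next that $r'\geqslant(1-\delta)r$. By (5) we may assume $r^K>D$. Absorb $r'/r$ into $u'$, so that $r'=r$ and $x'$ is still close to $x_0$. Then $|s_k-s_k'|\lesssim Dr^{-k}$. We claim that

$$r^2|b-b'|\lesssim Dr^{2-K}.\tag{6}$$

Under (i), Step 1 and the constant rank theorem show that $b$ is locally a smooth function of $(\tilde\eta,r,s_2,\ldots,s_K)$. This gives (6).

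Under (ii), at $r=0$, $b$ is locally a smooth function of $(\tilde\eta,s_2,\ldots,s_K)$, and $x$ is locally a smooth function of $(\tilde\eta,s_2,s_3,s_4)$. By evenness, the differences $s_k-s_k'$ and $b-b'$ change by $O(r^2|x-x'|)$ when $r$ is replaced by zero. Hence $|x-x'|\lesssim Dr^{-4}+r^2|x-x'|$, so that $|x-x'|\lesssim Dr^{-4}$. It follows that

$$r^2|b-b'|\lesssim Dr^{2-K}+r^4|x-x'|\lesssim Dr^{2-K},$$

which is (6).

Since $r^K>D$, the right-hand side of (6) is at most $D^{2/K}$. Lemma 2(i) now applies.

*Step* 4: *lower bound*. If $K=2$, take $\lambda=0$ and perturb $\alpha$ by $r^2$.

If $K\geqslant3$, fix $\ell_1$ and $\tilde\eta$ at their values at $(\xi_0,\eta_0,0,\chi_0)$. By the definition of $K$ and the constant rank theorem, there are points $x'$ arbitrarily near $x_0$ that have, at $r=0$, the same $s_2,\ldots,s_{K-1}$ as $x_0$ but a different $b$.

Under (i) the rank is constant also in $r$. So $x'$ extends to a smooth curve $x'(r)$ along which $s_2,\ldots,s_{K-1}$ equal their values at $(x_0,r)$. Under (ii) we keep $x'$ fixed. By evenness, the differences in $r^ks_k$ for $2\leqslant k<K$ are then $O(r^4)$, and $K\leqslant4$.

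In both cases every $\ell_k-\ell_k'$ is $O(r^K)$, while $|\alpha-\alpha'|\asymp r^2$. Lemma 2(ii) completes the proof. □

The least favourable strength is $r\asymp n^{-1/(2K)}$. At that strength the hidden variables produce a bias of order $n^{-1/K}$ that the data cannot determine.

## 5. THE ORDER WHEN ONE NODE IS HIDDEN

Let $L$ be a single node, so that condition (ii) of Theorem 1 holds. Separation refers to the usual d-separation criterion. Two nodes are separated by a set if and only if their partial covariance given that set vanishes for all parameter values (Spirtes et al., 2000, Ch. 3).

DEFINITION. *A pair $(i,j)$ of observed nodes, with $j$ preceding $i$, is affected if $i$ is an ancestor or a child of $L$, and $j$ is not separated from $L$ by $\mathrm{par}(i)\setminus\{j,L\}$.*

Following Stanghellini & Wermuth (2005), a graph is called G-identifiable if every connected component of its complementary graph contains an odd cycle.

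THEOREM 2. *Let one node be hidden, and let $K$ be the order of $\alpha_{ij}$.*

(i) *If $(i,j)$ is not affected, then $K=2$.*

(ii) *We have $K=4$ if and only if $(i,j)$ is affected and no missing pair is affected.*

(iii) *If $L$ is a source or a sink and its neighbours induce a G-identifiable subgraph, then $K=2$.*

*Proof.* Take $\xi=0$. Let $Y^0$, with covariance matrix $\Sigma^0$, be the observed vector generated by the same residuals when $\lambda=0$. Then

$$Y_O=Y^0+rqY_L,\qquad \mathrm{cov}(Y^0,Y_L)=rp.$$

The vector $p$ is linear in the entries of $u$ on arrows into $L$, and $q$ is linear in those on arrows out of $L$. Put $v=p+q$, so that $\Sigma_{OL}=rv+O(r^3)$. From (2),

$$(-\ell_2)^{-1}=\Sigma^0+r^2M+O(r^4),\qquad M=\{1+\zeta_2(a)\}vv^{\mathrm T}-pp^{\mathrm T}.$$

Consider any pair $(i,j)$ with $j$ preceding $i$, and put $C=\mathrm{par}(i)\setminus\{j,L\}$. Define $e$ by $e^{\mathrm T}Y^0=\varepsilon_i$, and let $h^{\mathrm T}Y^0$ be the residual of $Y_j^0$ on $Y_C^0$. Differentiating the normal equations shows that, at $r=0$, the entry of $s_2$ for a missing pair is $h^{\mathrm T}Me$. For an arrow, $b=h^{\mathrm T}Me/(h^{\mathrm T}\Sigma^0h)$.

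Generically, $e^{\mathrm T}p\neq0$ exactly when $i$ is an ancestor of $L$, and $e^{\mathrm T}q\neq0$ exactly when $i$ is a child of $L$. In the first case $q$ vanishes on all nodes preceding $i$. So $h^{\mathrm T}Me=0$ unless $i$ is an ancestor or a child, and then

$$h^{\mathrm T}Me=g(a)(e^{\mathrm T}v)(h^{\mathrm T}v),\tag{7}$$

with $g=\zeta_2$ for an ancestor and $g=1+\zeta_2$ for a child.

Next, $\sigma_{jL.C}=rh^{\mathrm T}v+O(r^3)$, so separation implies $h^{\mathrm T}v\equiv0$. Conversely, if $h^{\mathrm T}v\equiv0$, then $h^{\mathrm T}p$ and $h^{\mathrm T}q$ vanish separately. In that case $h^{\mathrm T}Y_O=h^{\mathrm T}Y^0$ is uncorrelated with $Y_L$ and $Y_C$, and so $\sigma_{jL.C}\equiv0$. Thus $h^{\mathrm T}Me$ is generically nonzero exactly for affected pairs. This proves (i).

For (ii), $s_3$ at $r=0$ is the third tensor power of $\zeta_3(a)^{1/3}(\Sigma^0)^{-1}v$. The map $u\mapsto v$ is injective when the observed coefficients vanish, and hence generically. So the Jacobian of $s_3$ has a one-dimensional kernel, tangent to the curve on which $\zeta_3(a)^{1/3}u$ is constant.

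Along that curve (7) is proportional to $g\zeta_3^{-2/3}$. This function is not constant. Indeed $dg/da=\zeta_3$, so constancy would make $|g|^{-1/2}$ a nonconstant affine function that is positive on the whole line. If some missing pair is affected, $J_3$ is therefore generically injective and $K\leqslant3$. If none is, the curve is tangent to the kernel of $J_3$, and $b$ varies along it exactly when $(i,j)$ is affected.

For (iii), the same $g$ occurs in all entries. When the observed coefficients vanish and the variances are one, $s_2$ contains $g(a)u_iu_j$ for each nonadjacent pair of neighbours of $L$. A direction that fixes $a$ and these products satisfies $\dot u_i/u_i=-\dot u_j/u_j$ along each edge of the complementary graph. The odd cycles force $\dot u=0$, as in Vicard (2000) and Leung et al. (2016). Generically, then, the kernel of $J_2$ consists only of the direction that keeps $|g(a)|^{1/2}u$ constant. By (7), $b$ is constant in that direction. □

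In the remaining cases $K$ is 2 or 3. Which value holds is decided by comparing the ranks of $J_2$ and $J_2^+$, which are explicit from (7).

## 6. THE ORDER WHEN MANY NODES ARE HIDDEN

THEOREM 3. *Suppose that the observed nodes induce a complete subgraph, that no hidden node has an observed child, and that all hidden nodes have the same set $P$ of $d$ observed parents. Let $e$ arrows join hidden nodes, so that $N=m(d+1)+e$. Let $i$ be an ancestor of the hidden nodes and let $K$ be the order of $\alpha_{ij}$.*

(i) *If $d=1$, then $K=2m+e+2$, whatever the graph on the hidden nodes.*

(ii) *For each $d\geqslant2$ there is an $m_0(d)$ such that, if $m\geqslant m_0(d)$ and the hidden nodes induce a complete subgraph, then*

$$K=\min\Big\{k:\binom{d+k}{d}-\binom{d+2}{2}\geqslant N\Big\}.\tag{8}$$

*In particular $K\sim(d!\,m^2/2)^{1/d}$ as $m\to\infty$.*

*Proof.* The function $G$ depends only on $z_P$, so we work with polynomials in $d$ variables. Let $k$ be the smallest integer with $\dim\mathcal P_k\geqslant N$. This is the claimed order in both parts.

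There are no missing pairs. At $r=0$, $b$ is linear in $G_2$, so $b=p_0(\partial)G(0)$ for a quadratic form $p_0$ that depends only on $\eta$. This form is generically nonzero. To see this, take $h\in P$ equal to or following $i$, and perturb the $h$th diagonal entry of $\Sigma_{OO}^{-1}$. The derivative of $\alpha_{ij}$ is $-\mathrm{cov}(\varepsilon_i,Y_h)$ times the coefficient of $Y_j$ in the regression of $Y_h$ on $Y_{\mathrm{par}(i)}$. It is nonzero when all path coefficients are positive.

Rescaling the hidden variables so that $R$ has unit diagonal does not change $G$. If the hidden subgraph is complete, $x$ is then equivalent to $(a,B,R)$ with $R$ an arbitrary nonsingular correlation matrix. For a general hidden subgraph, at $R=I$, the directions of $x$ correspond to $a$, $B$ and the $e$ correlations on the arrows.

By Lemma 3 it is enough to find points at which the $N$ functionals (4) have rank $\min(N,\dim\mathcal W)$ on each of

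$$\mathcal W=\mathcal P_k,\qquad \mathcal W=\mathcal P_{k-1}\oplus\mathbb Rp_0.$$

The first space has dimension at least $N$, so $J_k$ is then injective and $K\leqslant k$. The second has dimension at most $N$, so the gradient of $b$ is then outside the row space of $J_{k-1}$ and $K\geqslant k$.

For (i), the two spaces are $z^3$ and $z^2$ times the polynomials of degree less than $N$. Take $R=I$ and choose the numbers $w_l$ and $w_l+w_h$ distinct and nonzero. Both claims then follow from Hermite interpolation.

For (ii), note that $k\asymp m^{2/d}$. For large $m$, generic $w_1,\ldots,w_m$ have the following two properties.

(a) The values and gradients at the $w_l$ are independent functionals on $\mathcal P_{k-1}$.

(b) No nonzero polynomial of degree at most $k$ vanishes on all the lines $\mathbb R(w_l+w_h)$, $l\neq h$.

Each is a condition of maximal rank, so one example of each suffices. For (a), take distinct points of $\{1,\ldots,\nu\}^d$ with $\nu=\lceil m^{1/d}\rceil$. Tensor-product Hermite interpolation produces arbitrary values and gradients with degree at most $d(2\nu-1)$. Multiplication by $z_1^3$ preserves this property, and $3+d(2\nu-1)\leqslant k-1$ for large $m$.

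For (b), put $\nu=\lceil(k+1)^{1/2}\rceil$. For large $m$ we have $m\geqslant2\nu^{d-1}$, so we can include among the $w_l$ both $(\tfrac12,y)$ and $(\tfrac12,\nu y)$, with separate indices, for each $y\in\{0,\ldots,\nu-1\}^{d-1}$. The pairwise sums contain $\{1\}\times\{0,\ldots,k\}^{d-1}$. If a polynomial vanishes on the lines, each of its homogeneous parts vanishes on this grid and is therefore zero.

Write $t_{lh}=1/(1+R_{lh})$. Choose $w$ and $t$, with all $t_{lh}$ near one, so that (a) and (b) hold and every subfamily of (4) has its generic rank on $\mathcal W$. If the functionals are independent, their rank is $N$.

Otherwise, by (a), the functional of some pair lies in the span of all the other functionals. Generic ranks are invariant under relabelling of the hidden nodes, so the same is true of every pair. Fix a pair and vary its $t_{lh}$ alone. The other functionals already attain the maximal possible rank, so evaluation at every point of $\mathbb R(w_l+w_h)$ lies in their span. A polynomial in $\mathcal W$ annihilated by (4) thus vanishes on all the lines, and by (b) it is zero. The rank is then $\dim\mathcal W$. □

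Part (i) shows that the bound $N+2$ in Theorem 1 is attained. For $d=2$, formula (8) gives $K=m+2$. Some restriction on $m$ is needed in (ii), since for $m=1$ the formula gives 3 whereas Theorem 2 gives 4.

COROLLARY 1. *Let the graph be complete, with the $m$ hidden nodes last. If $\Theta$ has an interior point with $\lambda=0$, then for every coefficient between observed nodes*

$$\mathcal R_n(\Theta)\gtrsim n^{-2/(m^2+3m+4)}.$$

*Proof.* The set $\Theta$ contains a set $\Theta_\rho$ of the submodel with $P=\{i\}$. Apply Theorems 1 and 3(i) with $e=m(m-1)/2$. □

## 7. RATES WITHOUT GENERICITY

### 7·1. *One hidden variable with an unknown threshold*

LEMMA 4. *The function $3\zeta_3\zeta_5-4\zeta_4^2$ has no real zero.*

*Proof.* Let $X$ have density $\pi(y)\propto\exp(ty-y^2/2)$ on $y>0$. The cumulants of $\sigma X$ of orders three and four are $\sigma^3\zeta_3(t)$ and $\sigma^4\zeta_4(t)$. The function in the lemma is their Jacobian determinant in $(\sigma,t)$ at $\sigma=1$.

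Suppose that it vanishes. Then some score of this family, which is a nonzero polynomial $q$ of degree at most two, satisfies

$$E\{q(X)e^{sX}\}/E(e^{sX})=c_1s+c_2s^2+O(s^5).$$

In this proof primes denote derivatives. Comparing coefficients gives $E(qp)=E(c_1p'+c_2p'')$ for all polynomials $p$ of degree at most four. Put $q_0(y)=c_1(y-t)+c_2\{(y-t)^2-1\}$. Integration by parts yields

$$E\{(q-q_0)p\}=-\pi(0)\{(c_1-c_2t)p(0)+c_2p'(0)\}.$$

The choice $p=y^2(q-q_0)$ shows that $q=q_0$. The choices $p=y$ and $p=1$ then give $c_2=c_1=0$. So $q=0$, a contradiction. □

THEOREM 4. *For every graph with one hidden node and every compact $\Theta$, we have $\mathcal R_n(\Theta)\lesssim n^{-1/4}$. This bound is attained by matching the first four cumulants.*

*Proof.* Put $\delta=\Sigma_{OL}/\sigma_{LL}^{1/2}$, $t=\tau/\sigma_{LL}^{1/2}$ and $w=\zeta_3(t)^{1/3}\delta$. By (1),

$$\kappa_2=\Sigma_{OO}+\zeta_2(t)\delta\delta^{\mathrm T},\qquad\kappa_3=w^{\otimes3},\qquad\kappa_4=g(t)w^{\otimes4},$$

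where $g=\zeta_4\zeta_3^{-4/3}$. By Lemma 4 the derivative of $g$ never vanishes.

Take $k_0=4$ and suppose that $r=|w|\geqslant|w'|$. If $r>0$, contract $\kappa_3-\kappa_3'$ with a unit vector within 45 degrees of both lines $\mathbb Rw$ and $\mathbb R(w-w')$. This gives $|w-w'|\lesssim D/r^2$. The fourth cumulants then give $|t-t'|\lesssim D/r^4$. Hence, for any smooth function $\psi$,

$$|\psi(t)ww^{\mathrm T}-\psi(t')w'w'^{\mathrm T}|\lesssim\min(r^2,D/r^2)\leqslant D^{1/2},$$

and the final bound is trivial if $r=0$.

Both $\delta\delta^{\mathrm T}$ and $\Sigma_{OO}$ are therefore determined to within $O(D^{1/2})$. Now $\alpha_{ij}$ is a regression coefficient computed from $\Sigma_{OO}-\delta\delta^{\mathrm T}$ if $L$ is a parent of $i$, and from $\Sigma_{OO}$ otherwise. Lemma 2(i) applies with $K=4$. □

By Theorems 1 and 2(ii), the exponent cannot be improved in general.

### 7·2. *Several hidden sources with a known threshold*

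The proof of the next lemma starts from a sign-change argument of the kind used for mixtures by Wu & Yang (2020). The new difficulty is that the first two power sums are not available.

LEMMA 5. *Let $x,y\in[-A,A]^m$, and suppose that $|\sum_l(x_l^k-y_l^k)|\leqslant D$ for $3\leqslant k\leqslant m+2$. Then*

$$\Big|\sum_l(x_l^2-y_l^2)\Big|\leqslant C(m,A)\,D^{2/(m+2)}.$$

*Proof.* We may assume $0<D\leqslant1$. Put $H(t)=\#\{l:x_l>t\}-\#\{l:y_l>t\}$, so that $\sum_l(x_l^k-y_l^k)=k\int t^{k-1}H(t)\,dt$.

The function $H$ is integer-valued, vanishes outside $[-A,A]$ and has total variation at most $2m$. It therefore has at most $m-1$ sign changes. Let $Q$ be a monic polynomial with one root at each sign change and no others. Then $QH$ has constant sign, and

$$\int t^2|QH|\,dt=\Big|\int t^2QH\,dt\Big|\lesssim D.$$

For smooth $g$, let $\|g\|$ be the largest supremum on $[-A,A]$ of the moduli of its derivatives of orders $0,\ldots,m-1$. Newton interpolation at the roots of $Q$ gives $g=g_0+Qg_1$, where $g_0$ is a polynomial of lower degree than $Q$. The coefficients of $g_0$ and the supremum of $|g_1|$ are $O(\|g\|)$. Hence

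$$\Big|\int t^2gH\,dt\Big|\lesssim D\|g\|.$$

Let $\omega$ be smooth with values in $[0,1]$, zero on $[-\tfrac12,\tfrac12]$ and one outside $[-1,1]$. For $0<r\leqslant1$ take $g(t)=\omega(t/r)/t$, so that $\|g\|\lesssim r^{-m}$. The function $t-t^2g(t)$ is bounded by $r$ and supported in $[-r,r]$. Therefore $|\int tH\,dt|\lesssim Dr^{-m}+r^2$. Now take $r=D^{1/(m+2)}$. □

THEOREM 5. *Let the $m$ hidden nodes be sources with a known common threshold $\tau$, where $\zeta_k(\tau)\neq0$ for $3\leqslant k\leqslant m+2$. For every such graph and every compact set $\Theta$ of the remaining parameters,*

$$\mathcal R_n(\Theta)\lesssim n^{-1/(m+2)}.$$

*The reverse inequality holds if the observed subgraph is complete, every hidden node is a parent of every observed node, and $\Theta$ has an interior point with $\lambda=0$.*

*Proof.* Let $\delta_1,\ldots,\delta_m$ be the columns of $\Sigma_{OL}$ and put $\Psi=\Sigma_{OO.L}$. By (1),

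$$\kappa_2=\Psi+\{1+\zeta_2(\tau)\}\sum_l\delta_l\delta_l^{\mathrm T},\qquad\kappa_k=\zeta_k(\tau)\sum_l\delta_l^{\otimes k}\quad(k\geqslant3).$$

Take $k_0=m+2$ and apply Lemma 5 to the projections of the $\delta_l$ and $\delta_l'$ on each unit vector. This gives $|\Psi-\Psi'|\lesssim D^{2/(m+2)}$. Since $\alpha$ is a regression coefficient computed from $\Psi$, Lemma 2(i) gives the upper bound.

For the lower bound, $\Psi$ and the $\delta_l$ are locally unrestricted. The power sums of orders $2,\ldots,m+1$ have a nonsingular Jacobian at any point of $\mathbb R^m$ with distinct nonzero coordinates. So there are $x,y\in\mathbb R^m$ whose power sums agree in orders $3,\ldots,m+1$ and differ in order two.

Choose $v$ so that, at the interior point, $\alpha$ has nonzero derivative when $\Psi$ moves in the direction $vv^{\mathrm T}$. Put $\delta_l=rx_lv$ and $\delta_l'=ry_lv$, and adjust the means and the matrices $\Psi$ to keep $\kappa_1$ and $\kappa_2$ fixed. All cumulants then agree to order $O(r^{m+2})$, while $|\alpha-\alpha'|\asymp r^2$. Lemma 2(ii) applies. □

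The condition on $\tau$ excludes only a discrete set. It holds at $\tau=0$ for every $m$. Indeed the identity $\zeta_2(t)=-\zeta_1(t)\{t+\zeta_1(t)\}$ shows that $\zeta_k(0)$ is a nonzero integer polynomial in the transcendental number $(2/\pi)^{1/2}$.

## 8. SOME IMPLICATIONS

Stanghellini & Wermuth (2005, § 7) discuss the sequential trial of Robins & Wasserman (1997). A first treatment $T_p$ is followed by an intermediate response $I$, a second treatment $T_r$ and an outcome $W$. A hidden measure $L$ of immune function is a parent of $I$ and $W$. They propose two routes to identification: recording an auxiliary child of $L$, or assuming that entry to the trial requires $L$ to exceed a threshold. Our results show what each contributes.

Assume threshold entry and allow all six arrows among $T_p$, $I$, $T_r$ and $W$. The pair $(W,T_r)$ is not affected, so the effect of the second treatment has order 2. The pair $(W,T_p)$ is affected, through the collision node $I$. With no auxiliary variable there is no missing pair, and the direct effect of the first treatment has order 4.

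Now add a variable $Z$ whose only neighbour is its parent $L$, and place it last. The missing pair $(Z,I)$ is affected, so $K\leqslant3$. Multiplying $u_I$ and $u_W$ by a constant and dividing $u_Z$ by that constant preserves $s_2$ but changes $b$, by (7). So $K=3$. With two such variables the neighbours of $L$ induce a G-identifiable subgraph and $K=2$, in line with identification from two proxies (Kuroki & Pearl, 2014).

The minimax rates of Theorem 1 for the direct effect are therefore

$$n^{-1/4},\qquad n^{-1/3},\qquad n^{-1/2}$$

with zero, one and two auxiliary variables.

As a second example, consider a regression of $Y_1$ on $Y_2$ in which units must pass $m$ unrecorded screens, each depending on $Y_1$. If the screens are conditionally independent, Theorem 3 gives the rates $n^{-1/4}$, $n^{-1/6}$ and $n^{-1/8}$ for the slope when $m=1,2,3$. If their dependence is unrestricted, the rates are $n^{-1/4}$, $n^{-1/7}$ and $n^{-1/11}$. By Theorem 1(ii), the rate is never worse than $n^{-1/4}$ when each screen can be assigned its own observed parent, however many screens there are.

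## 9. DISCUSSION

Threshold selection can identify a path coefficient without missing arrows, but the graph still determines how well the coefficient can be estimated. The upper bounds above are attained by matching finitely many cumulants. They rely on Gaussian residuals and a known graph, and we make no claim about computational cost. The lower bounds apply also to any larger model.

Two questions remain open. Theorem 1 does not cover graphs in which some hidden node has an observed child and the assignment in condition (ii) is impossible. Also, for two or more hidden variables with unknown thresholds, the exact rate has been obtained only near regular points. Over parameter sets that also contain nonregular points, Corollary 1 is a lower bound, and the true rate may be slower.
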